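\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cc}{C^{\star}_{\mathsf{clipped}}}
\newcommand{\Cb}{C_{\mathsf{b}}}
\newcommand{\db}{d_{\mathsf{b}}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\nuh}{\widehat{\nu}}

\title{A Short Proof of the Optimal Sample Complexity Bound\\
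for Offline Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Yan, Li, Chen and Fan on offline learning in
$\gamma$-discounted zero-sum Markov games with $S$ states and action sets of sizes $A$ and $B$.
The theorem says that their algorithm VI-LCB-Game reaches duality gap $\varepsilon$ with
probability $1-\delta$ once the number $N$ of samples exceeds a constant multiple of
$\frac{\Cc S(A+B)}{(1-\gamma)^3\varepsilon^2}\log\frac{N}{\delta}$, where $\Cc$ measures data
coverage. We keep the algorithm, the logarithmic factor and the full range of $\varepsilon$, and
obtain explicit constants. A sign comparison between the fixed points of two contractions takes
the place of absorbing games and covering. A quadratic change of variable takes the place of the
self-bounding estimate for the total variance. The only concentration result quoted is Bernstein's
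inequality for i.i.d.\ scalars.
\end{abstract}

\noindent\textbf{Keywords:} zero-sum Markov games, offline RL, pessimism, leave-one-out analysis,
contraction mappings

\tableofcontents

\section{Introduction}

In offline reinforcement learning (RL), a policy has to be chosen from a fixed log of transitions.
For a two-player zero-sum Markov game \citep{shapley}, the aim is a pair of policies neither of
which can be exploited by much. \citet{cuidu-a} identified the coverage that this requires: the
log must represent what happens when one player follows an equilibrium and the other deviates.
\citet{yan} then determined the sample complexity of the discounted problem up to logarithms.
Their main theorem shows that a pessimistic form of value iteration, VI-LCB-Game, succeeds with
\begin{equation}\label{eq:rate}
\widetilde O\left(\frac{\Cc S(A+B)}{(1-\gamma)^3\varepsilon^2}\right)
\end{equation}
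samples for every $\varepsilon\in(0,\frac1{1-\gamma}]$.

\paragraph{Two obstacles in the analysis.}
The algorithm is much simpler than its analysis, for two reasons. First, the estimated value
function depends on the very transitions against which it is averaged. \citet{yan} handle this
with a family of games having an absorbing state, a grid over the reward at that state, and
perturbation bounds that lead from the grid back to the algorithm. Second, the factor
$(1-\gamma)^{-3}$ requires control of the variances accumulated along a trajectory. They bound the
total penalty by the total variance, bound the total variance by the total penalty, and solve the
resulting inequality.

\paragraph{An overview of main results.}
We prove the same theorem with one elementary observation for each obstacle.
\begin{itemize}
\item Replace one coordinate $F_z$ of a sup-norm contraction $F$ by another contractive function
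$G$. Then $F_z-G$ has the \emph{same sign} at the old and the new fixed point. The new fixed point
does not involve $F_z$. So when the coordinates are independent, an inequality between $F_z$ and
$G$ that is likely at each fixed argument is just as likely at the random fixed point.
\item Apply $\psi(x)=x+\theta x(1-(1-\gamma)x)$ to the estimated values. For small $\theta$ this
moves them only slightly, and the Jensen gap of $\psi$ cancels the variance term in each Bellman
inequality separately. No variance is left to sum.
\end{itemize}
Both observations have precedents. The first is a variant of the Bellman residual bracketing of
\citet{zurekchen}, and the second is close to the quasi-optimism argument of \citet{leeoh}.
Section~\ref{sec:related} explains the relation.

\paragraph{Notation.}
We write $H=\frac1{1-\gamma}$ and $[x]_+=\max\{x,0\}$. The set of distributions on a finite set
$\mathcal X$ is $\Delta(\mathcal X)$. For $p\in\Delta(\mathcal X)$ and
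$V\in\mathbb R^{\mathcal X}$, the mean of $V$ under $p$ is $pV$, also written $V(p)$, and its
variance is $\Var_p(V)$. Logarithms are natural.

\section{Problem formulation}

The setting is that of \citet{yan}.

\subsection{Preliminaries}

\paragraph{The game.}
The state set $\cS$ and the action sets $\cA,\cB$ of the max-player and the min-player have sizes
$S,A,B$. Let $\cZ=\cS\times\cA\times\cB$. Each triple $z=(s,a,b)$ has a reward $r(z)\in[0,1]$ and
a next-state distribution $P_z\in\Delta(\cS)$. The discount factor is $\gamma$.

\paragraph{Values and occupancy distributions.}
Stationary policies $\mu:\cS\to\Delta(\cA)$ and $\nu:\cS\to\Delta(\cB)$, played independently,
generate triples $z_t=(s_t,a_t,b_t)$. Fix an initial distribution $\rho\in\Delta(\cS)$ and set
\[
V^{\mu,\nu}(s)=\E\Big[\sum_{t\ge0}\gamma^tr(z_t)\,\Big|\,s_0=s\Big]\in[0,H],
\qquad
d^{\mu,\nu}(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob(z_t=z\mid s_0\sim\rho).
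\]
Under $d^{\mu,\nu}$, the conditional law of $(a,b)$ given $s$ is $\mu(s)\times\nu(s)$.

\paragraph{Nash equilibrium.}
Let $V^{\mu,\star}=\min_\nu V^{\mu,\nu}$ and $V^{\star,\nu}=\max_\mu V^{\mu,\nu}$. Each extremum is
attained at all states by a single best response. Fix a Nash equilibrium $(\mu^\star,\nu^\star)$,
with value $V^\star=V^{\mu^\star,\star}=V^{\star,\nu^\star}$. All policies satisfy
$V^{\mu,\star}\le V^\star\le V^{\star,\nu}$, and the \emph{duality gap} of $(\mu,\nu)$ is
$V^{\star,\nu}(\rho)-V^{\mu,\star}(\rho)$.

\subsection{Offline dataset}

The data are $N$ independent pairs $(z_i,s_i')$ with $z_i\sim\db\in\Delta(\cZ)$ and
$s_i'\sim P_{z_i}$. The rewards of the sampled triples are observed. Coverage is measured by the
clipped unilateral concentrability coefficient
\begin{equation}\label{eq:C}
\Cc=\sup_d\max_{z\in\cZ}\frac{\min\big\{d(z),\frac1{S(A+B)}\big\}}{\db(z)},
\end{equation}
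where $d$ ranges over all $d^{\mu^\star,\nu}$ and all $d^{\mu,\nu^\star}$, and $0/0=0$.

\section{Algorithm and main theory}

\subsection{Algorithm design}

We recall VI-LCB-Game, changing only the notation.

\paragraph{The empirical game.}
Let $N(z)$ be the number of indices $i$ with $z_i=z$. If $N(z)>0$, let $\Ph_z$ be the empirical law
of the corresponding next states and let $\widehat r(z)=r(z)$. Otherwise $\Ph_z$ is uniform and
$\widehat r(z)=0$.

\paragraph{Pessimistic Bellman operators.}
For $x\ge0$ and $0\le\tau<\infty$ define
\begin{equation}\label{eq:h}
h_\tau(x)=\min\Big\{\max\big\{\sqrt{\tau x},\,2H\tau\big\},\,H\Big\},
\end{equation}
and put $h_\infty\equiv H$. Thus $h_\tau$ is nondecreasing in $\tau$, and $h_\tau\equiv H$ for
$\tau\ge1/2$. Given a constant $\Cb$ and a confidence parameter $\delta$, the penalty is
\[
\beta(z;V)=h_{\tau_z}\big(\Var_{\Ph_z}(V)\big)+\frac4N,
\qquad\text{where}\quad \tau_z=\frac{\ell}{N(z)},\quad \ell=\Cb\log\frac N\delta .
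\]
For $Q\in\mathbb R^{\cZ}$, let $V_Q(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. The
operators of the two players are
\begin{align*}
\widehat{\cT}^-_z(Q)&=\big[\widehat r(z)+\gamma\Ph_zV_Q-\beta(z;V_Q)\big]_+,\\
\widehat{\cT}^+_z(Q)&=\min\big\{\widehat r(z)+\gamma\Ph_zV_Q+\beta(z;V_Q),\,H\big\}.
\end{align*}

\paragraph{Iteration and final output.}
Starting from $Q_0^-\equiv0$ and $Q_0^+\equiv H$, compute
$Q_t^\pm=\widehat{\cT}^\pm(Q_{t-1}^\pm)$ up to $T=\lceil\log(NH)/\log(1/\gamma)\rceil$. At each
state $s$, output an optimal strategy $\muh(s)$ of the max-player in $Q_T^-(s,\cdot,\cdot)$ and an
optimal strategy $\nuh(s)$ of the min-player in $Q_T^+(s,\cdot,\cdot)$.

\subsection{Theoretical guarantees}

The following is the main theorem of \citet{yan}, with explicit constants. Its proof is in
Appendices~\ref{app:proof} and~\ref{app:lemmas}.

\begin{theorem}\label{thm:main}
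Let $\frac12\le\gamma<1$, $\Cc<\infty$ and $\Cb\ge32$. Let $\delta\in(0,1)$ with $N/\delta\ge2$,
and let $\varepsilon\in(0,\frac1{1-\gamma}]$. If
\[
N\ge48^2\,\Cb\,\frac{\Cc S(A+B)}{(1-\gamma)^3\varepsilon^2}\log\frac N\delta,
\]
then with probability greater than $1-\delta$ the output of VI-LCB-Game satisfies
\[
V^{\star,\nuh}(\rho)-V^{\muh,\star}(\rho)\le\varepsilon .
\]
In particular, both $V^{\muh,\star}(\rho)$ and $V^{\star,\nuh}(\rho)$ are within $\varepsilon$ of
$V^\star(\rho)$.
\end{theorem}

\begin{remark}
The inequalities printed in Theorem~1 of \citet{yan} already follow from weak duality. The
substantive conclusion, which they derive from their Theorem~3, is the gap bound above. The
condition $N/\delta\ge2$ is automatic for $N\ge2$, and some such condition is implicit in their
statement. Indeed, for $N=1$ and $\gamma=1/2$ the iterates ignore the data, while
$\log(N/\delta)\to0$ as $\delta\to1$.
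\end{remark}

The argument of \citet{yan} is the only earlier proof of this theorem that we know of. The present
one differs from it as follows.
\begin{itemize}
\item Lemma~\ref{lem:transfer}, whose proof is one paragraph, deals with all statistical
dependence. There is no absorbing game and no grid, and no concentration bound has to be moved
from one vector to a nearby one.
\item The variance disappears in the one-step inequality \eqref{eq:onestep}. There is no bound on
the total variance, no Cauchy--Schwarz step over occupancies and no self-bounding inequality.
Coverage enters through the single sum \eqref{eq:coverage}.
\item Contraction follows directly from a covariance identity. The separate proof of monotonicity
by gradients and cases is not needed.
\end{itemize}

\section{Related works}\label{sec:related}

\paragraph{Offline RL and Markov games.}
The penalty \eqref{eq:h}, its contraction property and clipped concentrability originate in the
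single-agent work of \citet{li}. See \citet[Chapter~6]{monograph} for a recent account of that
theory. For finite-horizon games, \citet{cuidu-a} introduced unilateral concentrability, and
\citet{cuidu-b} obtained a bound linear in $A+B$ with a different algorithm. From \citet{yan} we
keep the overall plan of studying the fixed point and proving pessimism. We also keep their
comparison with a deterministic reply $\nu_0$ to $\mu^\star$, which is what produces $A+B$ in
place of $AB$.

\paragraph{Leave-one-out analysis.}
Absorbing states combined with a one-dimensional cover are due to \citet{agarwal}. \citet{yinwang}
use a single absorbing model in place of the cover. The closest precedent for
Lemma~\ref{lem:transfer} is \citet[Section~5.3]{zurekchen}, on unpenalized planning in
single-agent problems with a generative model. They avoid the cover through the monotonicity of a
scalar Bellman residual along the absorbing family, which controls the deviation by its values at
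two endpoints. Their construction distinguishes whether an action is active, and it includes a
model in which one empirical row is replaced by the true row. Thus the idea of substituting a true
row and comparing residuals, with no cover, is already in their work. Our version substitutes the
\emph{bound to be proved} for the row. This needs one auxiliary fixed point per inequality and
uses only contraction, so mixed strategies and nonlinear penalties require no further argument.

\paragraph{Variance arguments.}
The sharp dependence on the horizon is classically obtained from a law of total variance
\citep{azar}. In online episodic RL, \citet{leeoh} split a Bernstein term into a multiple of the
variance and a multiple of the inverse count, with one global parameter, and absorb the variance
by a quadratic correction in an induction. Our map $\psi$ expresses this mechanism as a concave
change of variable, which passes through mixed strategies by Jensen's inequality.
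Lemma~\ref{lem:fixed} is a routine empirical Bernstein bound in the spirit of \citet{maurer}; we
include its proof.

\section{Discussion}

The upper bound \eqref{eq:rate} follows from concentration at fixed vectors and two deterministic
facts, one about contractions and one about a concave quadratic. The assumption $\gamma\ge1/2$ of
the original theorem is used twice, for contraction and for the cancellation of the variance. We
have not revisited the minimax lower bound, which is a separate theorem of \citet{yan}.
Lemma~\ref{lem:transfer} does not refer to games, and it may be useful for other nonlinear Bellman
operators, such as robust ones. It does need independence across triples, so data from a single
trajectory would call for an additional argument.

\appendix

\section{Additional notation}

Let $\cQ=[0,H]^{\cZ}$. Lipschitz constants on $\cQ$ refer to the sup norm. The true Bellman
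operator is $\cT_z(Q)=r(z)+\gamma P_zV_Q$, which lies in $[0,H]$ for $Q\in\cQ$ because
$1+\gamma H=H$. We abbreviate
\[
Q(s,\mu,\nu)=\E_{a\sim\mu(s),\,b\sim\nu(s)}[Q(s,a,b)],\qquad
K=\Cc S(A+B),\qquad \kappa=\frac{64\ell}{N}.
\]
The assumptions on $\Cb$ and $N/\delta$ give $\ell\ge32\log2>18$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Theorem~\ref{thm:main} follows at once from the next bound, which also implies Theorem~3 of
\citet{yan}.

\begin{theorem}\label{thm:gap}
Let $\frac12\le\gamma<1$, $\Cc<\infty$, $\Cb\ge32$, $\delta\in(0,1)$ and $N/\delta\ge2$. With
probability greater than $1-\delta$,
\[
V^{\star,\nuh}(\rho)-V^{\muh,\star}(\rho)
\le48\sqrt{\frac{\Cb\,\Cc S(A+B)}{(1-\gamma)^3N}\log\frac N\delta}.
\]
\end{theorem}

Step~1 shows that $\widehat{\cT}^-$ has a fixed point. Step~2 bounds the true Bellman residual of
that fixed point from both sides. Step~3, which is deterministic, turns these bounds into a bound
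on the gap.

\subsection{Preliminary facts}

\begin{enumerate}
\item The value of a matrix game is monotone in the entries and commutes with adding a constant.
Hence
\begin{equation}\label{eq:val}
\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty .
\end{equation}
\item For any policies $\mu,\nu$ and any $W\in\mathbb R^{\cS}$, taking expectations in
$\sum_{t\ge0}\gamma^t(\gamma W(s_{t+1})-W(s_t))=-W(s_0)$ gives
\begin{equation}\label{eq:telescope}
V^{\mu,\nu}(\rho)-W(\rho)=H\sum_{z=(s,a,b)}d^{\mu,\nu}(z)\big[r(z)+\gamma P_zW-W(s)\big].
\end{equation}
\item Let $\overline Y$ be the mean of $n$ independent copies of a variable $Y$ with
$|Y-\E Y|\le M$ and variance at most $v$. Bernstein's inequality
\citep[Theorem~2.8.4]{vershynin} gives, for $u>0$,
\begin{equation}\label{eq:bernstein}
\Prob\big(|\overline Y-\E Y|>\sqrt{2vu}+Mu\big)\le2e^{-nu}.
\end{equation}
\end{enumerate}

\subsection{Step 1: contraction of penalized Bellman maps}

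\begin{lemma}\label{lem:contraction}
For any $r_0\in[0,1]$, $p\in\Delta(\cS)$, $\tau\in[0,\infty]$ and $c\ge0$, the function
\[
Q\mapsto\big[r_0+\gamma pV_Q-h_\tau(\Var_p(V_Q))-c\big]_+
\]
maps $\cQ$ into $[0,H]$ and is $\gamma$-Lipschitz.
\end{lemma}
\begin{proof}See Appendix~\ref{app:contraction}.\end{proof}

In particular, $\widehat{\cT}^-$ is a $\gamma$-contraction of $\cQ$. Let $\Qh$ be its unique fixed
point and let $\Vh=V_{\Qh}$. By the choice of $T$,
\begin{equation}\label{eq:opt}
\|Q_T^--\Qh\|_\infty\le\gamma^TH\le1/N .
\end{equation}

\subsection{Step 2: from fixed arguments to the fixed point}

The first lemma of this step holds for any contraction.

\begin{lemma}\label{lem:transfer}
Let $F=(F_y)_{y\in\cZ}$ be a random $\gamma$-contraction of $\cQ$, with fixed point $Q_F$. Fix $z$
and suppose that $F_z$ is independent of $(F_y)_{y\ne z}$. Then every deterministic
$\gamma$-Lipschitz function $G:\cQ\to[0,H]$ satisfies
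\[
\Prob\big(F_z(Q_F)>G(Q_F)\big)\le\sup_{Q\in\cQ}\Prob\big(F_z(Q)>G(Q)\big).
\]
The same holds with $<$ in place of $>$ in both events.
\end{lemma}
\begin{proof}See Appendix~\ref{app:transfer}.\end{proof}

Since the supremum is outside the probability, concentration is needed only at a fixed $Q$.

\begin{lemma}\label{lem:fixed}
Condition on $z_1,\dots,z_N$. Fix $Q\in\cQ$ and a triple $z$ with $N(z)>\ell$. With probability at
least $1-4\delta/N$,
\begin{equation}\label{eq:fixed}
0\le\cT_z(Q)-\widehat{\cT}^-_z(Q)\le h_{32\tau_z}\big(\Var_{P_z}(V_Q)\big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

We now show that \eqref{eq:fixed} holds at $Q=\Qh$. Condition on $z_1,\dots,z_N$. The coordinates
of $\widehat{\cT}^-$ are then independent, since they use disjoint sets of samples. As
$\widehat{\cT}^-_z\ge0$, the inequalities \eqref{eq:fixed} are equivalent to
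\[
\big[\cT_z(Q)-h_{32\tau_z}(\Var_{P_z}(V_Q))\big]_+\le\widehat{\cT}^-_z(Q)\le\cT_z(Q).
\]
Both outer functions are deterministic under the conditioning, and both have the form in
Lemma~\ref{lem:contraction} (take $\tau=c=0$ for the right one). Apply Lemma~\ref{lem:transfer}
with each of them as $G$. If $N(z)>\ell$, it follows that \eqref{eq:fixed} fails at $\Qh$ with
probability at most $8\delta/N$, and there are at most $N/\ell$ such triples. If $N(z)\le\ell$,
then $h_{\tau_z}\equiv h_{32\tau_z}\equiv H$ and $\widehat{\cT}^-_z\equiv0$, so \eqref{eq:fixed}
always holds. Hence \eqref{eq:fixed} holds at $\Qh$ for all $z$, except with probability at most
$8\delta/\ell$.

Next, remove the conditioning and consider the counts. Suppose $N\db(z)>2\ell$. Apply
\eqref{eq:bernstein} to the indicators of $\{z_i=z\}$, with $M=1$, $v=\db(z)$ and
$u=\frac1N\log\frac N\delta<\db(z)/64$. Except with probability $2\delta/N$, this gives
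$N(z)\ge N\db(z)/2$, that is, $32\tau_z\le\kappa/\db(z)$. There are at most $N/(2\ell)$ such
triples. For all other triples, $h_{\kappa/\db(z)}\equiv H$.

The failure probabilities add up to at most $9\delta/\ell<\delta/2$. So with probability greater
than $1-\delta/2$,
\begin{equation}\label{eq:sandwich}
0\le r(z)+\gamma P_z\Vh-\Qh(z)\le h_{\kappa/\db(z)}\big(\Var_{P_z}(\Vh)\big)
\qquad\text{for all }z\in\cZ .
\end{equation}

\subsection{Step 3: bounding the duality gap}

Set $\theta=6\sqrt{H\kappa K}>0$, so that the bound claimed in Theorem~\ref{thm:gap} equals
$\theta H$. The gap never exceeds $H$, so we may assume $\theta\le1$. We show that
\eqref{eq:sandwich} implies $V^\star(\rho)-V^{\muh,\star}(\rho)\le\theta H/2$.

\paragraph{Pessimism.}
Let $\nu$ be a best response to $\muh$. By \eqref{eq:val}, \eqref{eq:opt} and the optimality of
$\muh(s)$ in $Q_T^-(s,\cdot,\cdot)$,
\[
\Vh(s)\le V_{Q_T^-}(s)+\frac1N\le Q_T^-(s,\muh,\nu)+\frac1N\le\Qh(s,\muh,\nu)+\frac2N .
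\]
Since $\Qh(z)\le r(z)+\gamma P_z\Vh$ by \eqref{eq:sandwich}, the identity \eqref{eq:telescope}
with $W=\Vh$ yields
\begin{equation}\label{eq:pess}
V^{\muh,\star}(\rho)\ge\Vh(\rho)-2H/N .
\end{equation}

\paragraph{Cancelling the variance.}
From now on let
\[
\psi(x)=x+\theta x(1-x/H),\qquad W(s)=\psi(\Vh(s)).
\]
On $[0,H]$ the function $\psi$ is concave, with $0\le\psi'\le2$ and $x\le\psi(x)\le x+\theta H/4$.
Fix $z$ with $\db(z)>0$. Put $v=\Var_{P_z}(\Vh)$ and
$y=r(z)+\gamma P_z\Vh=(1-\gamma)Hr(z)+\gamma P_z\Vh$. Since $\psi$ is quadratic,
$\psi(P_z\Vh)=P_zW+\theta v/H$. Concavity and $\gamma\ge1/2$ therefore give
\[
\psi(y)\ge(1-\gamma)\psi(Hr(z))+\gamma\psi(P_z\Vh)\ge r(z)+\gamma P_zW+\frac{\theta v}{2H}.
\]
On the other hand, $h_\tau(v)\le\frac{\theta v}{4H}+\frac{2H\tau}{\theta}$ by the AM--GM inequality
and $\theta\le1$. So \eqref{eq:sandwich} gives
\[
\psi(y)-\psi(\Qh(z))\le2\big(y-\Qh(z)\big)\le\frac{\theta v}{2H}+\frac{4H\kappa}{\theta\,\db(z)} .
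\]
The variance cancels between the last two displays, leaving
\begin{equation}\label{eq:onestep}
r(z)+\gamma P_zW-\psi(\Qh(z))\le\frac{4H\kappa}{\theta\,\db(z)} .
\end{equation}

\paragraph{Using coverage.}
Let $\nu_0$ be a deterministic policy that plays at each $s$ an action $b$ minimizing
$\E_{a\sim\mu^\star(s)}[\Qh(s,a,b)]$, and let $d=d^{\mu^\star,\nu_0}$. The support of $d$ has at
most $SA$ triples. On it, \eqref{eq:C} gives $\db(z)>0$ and
$d(z)/\db(z)\le\Cc\max\{1,S(A+B)d(z)\}$. Summing over the support, and using $\db\le1$ for the
first inequality, we get
\begin{equation}\label{eq:coverage}
1\le\sum_{z:\,d(z)>0}\frac{d(z)}{\db(z)}\le\Cc\big(SA+S(A+B)\big)\le2K .
\end{equation}
By the choice of $\nu_0$, we have $\Vh(s)\ge\Qh(s,\mu^\star,\nu_0)$. As $\psi$ is nondecreasing and
concave, this implies $W(s)\ge\E_{a\sim\mu^\star(s),\,b\sim\nu_0(s)}[\psi(\Qh(s,a,b))]$. Now
\eqref{eq:telescope}, \eqref{eq:onestep} and \eqref{eq:coverage} give
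\begin{equation}\label{eq:compare}
V^{\mu^\star,\nu_0}(\rho)-W(\rho)
\le H\sum_zd(z)\big[r(z)+\gamma P_zW-\psi(\Qh(z))\big]\le\frac{8H^2\kappa K}{\theta}.
\end{equation}

\paragraph{Combining the bounds.}
We have $V^\star\le V^{\mu^\star,\nu_0}$ and $W\le\Vh+\theta H/4$. Also $K\ge1/2$ by
\eqref{eq:coverage}, so $2/N\le\kappa/2\le H\kappa K/\theta$. Hence \eqref{eq:pess} and
\eqref{eq:compare} yield
\[
V^\star(\rho)-V^{\muh,\star}(\rho)
\le\frac{\theta H}{4}+\frac{8H^2\kappa K}{\theta}+\frac{2H}{N}
\le\frac{\theta H}{4}+\frac{9H^2\kappa K}{\theta}=\frac{\theta H}{2}.
\]

For the min-player, exchange the roles of the players and replace $r$ by $1-r$. Every value $V$
becomes $H-V$, and $\Cc$ is unchanged. The lower iterates of the new game are $H-Q_t^+$. At visited
triples this follows by induction from the minimax theorem, $H=1+\gamma H$ and
$\beta(z;H-V)=\beta(z;V)$; at unvisited triples both are zero. Thus $\nuh$ is a valid max-player
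output in the new game, and the bound just proved gives
$V^{\star,\nuh}(\rho)-V^\star(\rho)\le\theta H/2$ with probability greater than $1-\delta/2$.
Adding the two bounds proves Theorem~\ref{thm:gap}. \qed

\section{Auxiliary lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:contraction}}\label{app:contraction}

The values lie in $[0,H]$ because $1+\gamma H=H$. The function $h_\tau$ is $\frac1{4H}$-Lipschitz.
Indeed, it is constant if $\tau\in\{0,\infty\}$. Otherwise it is constant on $[0,4H^2\tau]$, and
beyond that point $\sqrt{\tau x}$ has slope at most $\frac1{4H}$.

Take $Q,Q'\in\cQ$ and write $V=V_Q$, $V'=V_{Q'}$ and $\eta=\|Q-Q'\|_\infty$. By \eqref{eq:val}, the
vector $D=\eta+V'-V$ is nonnegative. Since $V+V'$ takes values in $[0,2H]$,
\[
|\Var_p(V')-\Var_p(V)|=|\mathsf{Cov}_p(D,V+V')|\le2H\,pD .
\]
Therefore
\[
\big[\gamma pV-h_\tau(\Var_p(V))\big]-\big[\gamma pV'-h_\tau(\Var_p(V'))\big]
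\le\gamma\eta-\gamma\,pD+\tfrac12\,pD\le\gamma\eta .
\]
To finish, exchange $Q$ and $Q'$ and note that $[\,\cdot\,]_+$ is $1$-Lipschitz. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Replacing the coordinate $F_z$ of $F$ by $G$ gives another $\gamma$-contraction of $\cQ$. Its fixed
point $Q^\circ$, the limit of its iterates from $0$, is a function of $(F_y)_{y\ne z}$ and so is
independent of $F_z$. Let $D=Q_F-Q^\circ$. For $y\ne z$,
\[
|D(y)|=|F_y(Q_F)-F_y(Q^\circ)|\le\gamma\|D\|_\infty ,
\]
and therefore $\|D\|_\infty=|D(z)|$. Since $D(z)=F_z(Q_F)-G(Q^\circ)$ and both $G$ and $F_z$ are
$\gamma$-Lipschitz, each of the two numbers
\[
F_z(Q_F)-G(Q_F)\qquad\text{and}\qquad F_z(Q^\circ)-G(Q^\circ)
\]
is within $\gamma|D(z)|$ of $D(z)$. As $\gamma<1$, they are both positive, both negative or both
zero. Hence
\[
\Prob\big(F_z(Q_F)>G(Q_F)\big)=\Prob\big(F_z(Q^\circ)>G(Q^\circ)\big)
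\le\sup_{Q\in\cQ}\Prob\big(F_z(Q)>G(Q)\big),
\]
where the last step conditions on $Q^\circ$. The same argument applies to $<$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

Write $V=V_Q$, $\sigma^2=\Var_{P_z}(V)$, $\widehat\sigma^2=\Var_{\Ph_z}(V)$ and $\tau=\tau_z<1$. Put
$u=\frac1{N(z)}\log\frac N\delta\le\tau/32$. Let $X=V(s')-P_zV$ with $s'\sim P_z$, and let $m_1$
and $m_2$ be the sample means of $X$ and $X^2$ over the $N(z)$ transitions from $z$. We have
$|X|\le H$ and $\E X^4\le H^2\sigma^2$. By \eqref{eq:bernstein}, with probability at least
$1-4\delta/N$,
\[
|m_1|\le\sigma\sqrt{2u}+Hu,\qquad
|m_2-\sigma^2|\le H\sigma\sqrt{2u}+H^2u\le\tfrac12\sigma^2+2H^2u .
\]
As $\sigma\le H/2$ and $u\le1/32$, the first bound implies $m_1^2\le H^2u$. Since
$\widehat\sigma^2=m_2-m_1^2$, the second then implies
\begin{equation}\label{eq:vars}
\sigma^2\le2\widehat\sigma^2+6H^2u,\qquad\widehat\sigma^2\le\max\{3\sigma^2,4H^2u\}.
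\end{equation}

Let $w=\max\{\widehat\sigma\sqrt\tau,2H\tau\}$, so that $\beta(z;V)=\min\{w,H\}+4/N$ and
\[
\widehat{\cT}^-_z(Q)=\big[\cT_z(Q)+\gamma m_1-\beta(z;V)\big]_+ .
\]
The first part of \eqref{eq:vars} gives
$|m_1|\le2\widehat\sigma\sqrt u+5Hu\le\max\{4\widehat\sigma\sqrt u,10Hu\}\le w$. Also $|m_1|\le H$.
Hence $|m_1|\le\beta(z;V)$, which proves the left inequality in \eqref{eq:fixed}. For the right
one, use $4/N\le2H\tau\le w$ and the second part of \eqref{eq:vars}:
\[
\cT_z(Q)-\widehat{\cT}^-_z(Q)\le|m_1|+\beta(z;V)\le3w\le\max\big\{\sigma\sqrt{27\tau},\,6H\tau\big\}.
\]
The left side is also at most $H$, so it is at most $h_{32\tau}(\sigma^2)$. \qed

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{agarwal}
Agarwal, A., Kakade, S., and Yang, L.~F. (2020).
Model-based reinforcement learning with a generative model is minimax optimal.
In \emph{Conference on Learning Theory}.

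\bibitem[Azar et~al.(2013)]{azar}
Azar, M.~G., Munos, R., and Kappen, H.~J. (2013).
Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model.
\emph{Machine Learning}, 91(3):325--349.

\bibitem[Chen et~al.(2026)]{monograph}
Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y., and Yan, Y. (2026).
Statistical foundations of reinforcement learning: A non-asymptotic perspective.
arXiv:2610.41903.

\bibitem[Cui and Du(2022a)]{cuidu-a}
Cui, Q. and Du, S.~S. (2022a).
When are offline two-player zero-sum Markov games solvable?
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Cui and Du(2022b)]{cuidu-b}
Cui, Q. and Du, S.~S. (2022b).
Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Lee and Oh(2025)]{leeoh}
Lee, H. and Oh, M.-h. (2025).
Minimax optimal reinforcement learning with quasi-optimism.
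In \emph{International Conference on Learning Representations}. arXiv:2503.00810.

\bibitem[Li et~al.(2024)]{li}
Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. (2024).
Settling the sample complexity of model-based offline reinforcement learning.
\emph{The Annals of Statistics}, 52(1). arXiv:2204.05275.

\bibitem[Maurer and Pontil(2009)]{maurer}
Maurer, A. and Pontil, M. (2009).
Empirical Bernstein bounds and sample variance penalization.
In \emph{Conference on Learning Theory}.

\bibitem[Shapley(1953)]{shapley}
Shapley, L.~S. (1953).
Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39(10):1095--1100.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018).
\emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yan et~al.(2024)]{yan}
Yan, Y., Li, G., Chen, Y., and Fan, J. (2024).
Model-based reinforcement learning for offline zero-sum Markov games.
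\emph{Operations Research}, 72(6):2430--2445. First posted on arXiv in June 2022; theorem numbers
refer to the revision of February 2024.

\bibitem[Yin and Wang(2021)]{yinwang}
Yin, M. and Wang, Y.-X. (2021).
Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous,
reward-free and task-agnostic settings.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Zurek and Chen(2026)]{zurekchen}
Zurek, M. and Chen, Y. (2026).
Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL.
arXiv:2611.19566.

\end{thebibliography}

\end{document}
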